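# Nearly Tight Time Bounds for Noisy High-Dimensional Zeroth-Order Distributed Learning on Weighted Networks, with a Path-Loss Threshold at 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose costs depend on one another's parameters can learn cooperatively by perturbing their parameters, measuring their own costs and exchanging scalars. When every agent affects every other one, as in a wireless network, the known guarantees for such methods deteriorate polynomially with the number of agents. This paper studies how the time needed to reach an $\epsilon$-stationary point of a smooth nonconvex sum of costs depends on the *strengths* of the interactions. The agents share a clock, know bounds on the pairwise influences and delays, and measure under fresh noise of bounded covariance. For every normalized influence matrix and every delay metric, we prove upper and lower bounds in terms of two explicit network indices. For small $\epsilon$, high-dimensional local parameters and non-negligible noise, the bounds agree up to a factor $\log^6(1/\epsilon)$, a constant rescaling of $\epsilon$ and, in the delay term, a factor at most logarithmic in the number of agents. On a planar grid with influences decaying as $\text{distance}^{-\alpha}$, $\alpha\notin\{2,8/3,3\}$, they agree up to constants under the same conditions. For $\alpha>8/3$, the time spent on measurements is of the same order as for one isolated agent. For $2<\alpha<8/3$, its exponent in $1/\epsilon$ rises from $6$ to $3+2/(\alpha-2)$ in large networks. For $\alpha<2$, it is linear in the number of agents. For power control with smooth local policies and $\alpha>2$, we also obtain an upper bound independent of both the network size and the policy size.

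## I. Introduction

### A. Distributed learning with coupled costs

In many networked systems, each agent controls its own parameters while its cost depends on the parameters of all agents. Behmandpoor, Moonen and Patrinos [1] study how such agents can minimize the sum of their costs when they only measure cost values, cannot reuse a random sample, and receive messages late. Their agents perturb simultaneously and share scalar cost differences. The stepsize in their analysis is inversely proportional to the number of agents $m$ and to the largest delay. In their wireless use-case, each agent collects a scalar from every other agent.

Whether a large network must learn slowly is left open. Three lines of work bear on this question.

*Global feedback:* Tang, Ren and Li [2] analyze a closely related method. In the noisy nonconvex case, it needs on the order of $\bar b\sqrt m\,(mp)^2\epsilon^{-6}$ iterations, where $p$ is the dimension of one agent's parameters and $\bar b$ is an average delay. Both [1] and [2] can use the knowledge that an agent has no effect on another. Their bounds do not distinguish a weak effect from a strong one.

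*Truncated feedback:* In networked reinforcement learning, exponential decay of influence allows an agent to ignore everything beyond a fixed radius [3]. Under polynomial decay, this radius must grow polynomially in $1/\epsilon$, and so does the noise collected inside it. Leung [4] studies such a trade-off for estimating a single treatment effect. Learning differs in that the quantity to be estimated changes as the parameters move.

*Lower bounds:* For a single learner, chain constructions give tight first-order bounds [5], [6]. Zeroth-order bounds of order $p\epsilon^{-4}$ with reusable samples were recently proved on balls [7] and on the whole space [8]. With independent measurements, the known upper bound is $p^2\epsilon^{-6}$ (see [9]), and a factor $p^2$ is necessary already in convex problems [10]. These results do not account for a network.

### B. Resource allocation in interference networks

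Model-free resource allocation (RA) trains transmit policies from measured utilities [1], [11]. Interference decays as a power of the distance. A transmitter therefore harms many remote receivers, each by an amount far below the measurement noise, and the total harm can still be significant. We quantify the cost of learning this diffuse effect. The contributions are the following.

1. We propose a scalar message-passing method that divides each agent's influence into layers. Weak layers are probed with large perturbations and averaged over long windows. The running time depends on an influence-weighted mean delay (Theorem 1).
2. For every influence matrix and delay metric, we bound the optimal learning time from above and below by two explicit indices (Theorems 2 and 3). The lower bound covers all randomized algorithms and requires small $\epsilon$ and large $p$. The two bounds nearly match when the noise is not negligible.
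3. Under these conditions, we determine the optimal time on planar grids up to constants for every path-loss exponent other than the three thresholds $2$, $8/3$ and $3$ (Corollary 1).
4. For power control with smooth local policies, independent fading and an exponent above $2$, we give a bound that depends on neither $m$ nor $p$ (Corollary 2). We do not prove a lower bound for this narrower class.

## II. System Model

We consider the problem
$$
\underset{\theta=(\theta_1,\dots,\theta_m)}{\text{minimize}}\quad f(\theta):=\frac1m\sum_{\ell=1}^m f_\ell(\theta), \tag{1}
$$
where agent $i$ controls $\theta_i\in\mathbb R^p$ and each $f_\ell$ is continuously differentiable. We write $\nabla_i$ for the gradient in $\theta_i$, and $\|\theta\|_\infty:=\max_i\|\theta_i\|$. The letters $c$ and $C$ denote positive constants that may change from line to line and are universal unless stated otherwise.

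The interactions are described by a nonnegative *influence matrix* $W=(w_{i\ell})$, normalized so that
$$
w_{ii}=1,\qquad \sum_{\ell\ne i}w_{i\ell}\le1,\qquad \sum_{i\ne \ell}w_{i\ell}\le1 .
$$

**Assumption 1** (basic assumptions). For all $i,\ell,\theta,\theta'$:

1. $\|\nabla_if_\ell(\theta)-\nabla_if_\ell(\theta')\|\le Lw_{i\ell}\|\theta-\theta'\|_\infty$.
2. $\|\nabla_if_\ell(\theta)\|\le Gw_{i\ell}$ if $i\ne\ell$.
3. $f(0)-\inf f\le\Delta$.
4. When the agents play $x$, agent $\ell$ measures $f_\ell(x)+\xi_\ell$. Given all earlier measurements and the algorithm's randomness, $\xi\in\mathbb R^m$ has mean zero and covariance at most $\sigma^2I$.

Stationarity is measured by
$$
\mathcal G(\theta):=\frac1m\sum_{i=1}^m\mathcal G_i(\theta),\qquad \mathcal G_i(\theta):=\Big\|\sum_\ell\nabla_if_\ell(\theta)\Big\| .
$$
We have $\|\nabla f\|\le\mathcal G$. The stronger criterion is needed in large networks, since $\|\nabla f\|=O(m^{-1/2})$ at any point where the $\mathcal G_i$ are bounded.

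***Application in RA.*** An agent is a transmitter, $\theta_i$ holds the weights of its power policy, and $-f_\ell$ is the expected utility of link $\ell$. The entry $w_{i\ell}$ is proportional to the mean power gain from transmitter $i$ to receiver $\ell$. Section VII treats this case.

## III. Proposed Learning Setup

### A. Agent activity time

Time is divided into rounds by a common clock, which [1] also needs in order to align the perturbations. In each round, every agent plays one parameter vector and takes one measurement.

### B. Message-passing architecture

Information held by agent $\ell$ reaches agent $i$ within $d_{\ell i}$ rounds, possibly through relays. Below these bounds the delays are arbitrary, in the spirit of partial asynchrony [12]. The $d_{\ell i}$ are integers and form a pseudometric. The choice $d_{\ell i}\equiv0$ describes a centralized learner.

An *algorithm* knows $W$, the delay bounds and the constants of Assumption 1. It lets agent $i$ play, in round $t$, any measurable function of a common random seed and of the measurements made by each agent $\ell$ in rounds before $t-d_{\ell i}$. Its output after $N$ rounds is the point played in round $N+1$.

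The *optimal learning time* $\mathcal T(\epsilon)$ is the least $N$ for which some algorithm achieves $\mathbb E\,\mathcal G(\text{output})\le\epsilon$ on every instance satisfying Assumption 1. This definition does not restrict message size or computation.

## IV. Zeroth-Order Optimization

A *probe* of radius $\mu$ at $\theta$ takes two rounds. To *perturb*, agent $i$ draws independent uniform unit vectors $u_i,u_i'\in\mathbb R^p$, and plays $\theta_i+\mu u_i$ and then $\theta_i+\mu u_i'$. An agent's *difference* is its first measurement minus its second. Each probe gives agent $i$ a scalar $r_i$ and a private vector $\bar u_i$.

- In an *own probe*, every agent perturbs. The scalar $r_i$ is its difference, and $\bar u_i=pu_i/\mu$.
- In a *cross probe*, every agent tosses a private fair coin. On heads, it perturbs and sets $r_i=0$ and $\bar u_i=4pu_i/\mu$. On tails, it plays $\theta_i$ twice, takes its difference as $r_i$, and sets $\bar u_i=0$.

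Spherical smoothing is taken from [13], and the use of an independently perturbed baseline from [14]. This baseline makes each $r_\ell$ centered, which matters when many scalars are added.

**Proposition 1** (bias and variance of a probe). *Let Assumption 1 hold, let $0<\mu\le G/L$, and put*
$$
V:=64\,(p^2\sigma^2+pG^4/L^2).
$$
*Conditionally on the past:*

1. *$\|\mathbb E[r_\ell\bar u_i]-\nabla_if_\ell(\theta)\|\le Lw_{i\ell}\mu$, for $\ell=i$ in an own probe and for $\ell\ne i$ in a cross probe;*
2. *$\mathbb E\|\sum_{\ell\in S}r_\ell\bar u_i\|^2\le V|S|/\mu^2$ in a cross probe, for every set $S$ of agents;*
3. *$\mathbb E\|r_i\bar u_i\|^2\le V(1+\mathcal G_i(\theta)/G)^2/\mu^2$ in an own probe.*

*Proof.* See Appendix A. ∎

## V. Proposed Distributed Learning

A *layering* assigns to each agent $i$ disjoint sets of agents $S_{i0}=\{i\},S_{i1},\dots,S_{iJ}$. Agent $i$ ignores all agents outside these sets. The weight and the noise level of layer $j$ are
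$$
a_j:=\frac1m\sum_i\sum_{\ell\in S_{ij}}w_{i\ell},\qquad \nu_j:=\frac1m\sum_i\sqrt{|S_{ij}|}.
$$
Let $a_\infty$ be $1/m$ times the total weight of the ignored pairs, and define the weighted delay
$$
\bar d:=\frac1m\sum_{i,j}\sum_{\ell\in S_{ij}}w_{i\ell}\,d_{\ell i}.
$$

Layer $j$ has its own radius $\mu_j$ and batch size $B_j$. It is probed at the iterations in a residue class $\mathcal I_j$ modulo $q_j$, and these classes are disjoint. Its last $B_j$ probes up to iteration $t$ form the window $\mathcal I_j(t):=\mathcal I_j\cap(t-q_jB_j,\,t]$.

---

**Algorithm 1** Layered distributed learning

**Initialize:** $\theta^0=0$, a stepsize $\gamma$, a warm-up length $t_0$ and a horizon $\bar t$. Draw $t^\ast$ uniformly from $\{t_0,\dots,t_0+\bar t-1\}$.

**For** $t=0,\dots,t_0+\bar t-1$, each agent $i$ does the following.

▶ *Querying and broadcasting*

1. If $t\in\mathcal I_j$, take part in a probe of radius $\mu_j$ at $\theta^t$. It is an own probe if $j=0$ and a cross probe otherwise.
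2. Store $\bar u_i^t$, and send $(r_i^t,t)$ to the agents $k$ with $i\in S_{kj}$.

▶ *Local updates*

3. If $t<t_0$, set $\theta_i^{t+1}=\theta_i^t$. Otherwise, with the convention $0/0=0$, set
$$
g_i^t=\sum_{j}\frac1{B_j}\sum_{\ell\in S_{ij}}\ \sum_{\tau\in\mathcal I_j(t-d_{\ell i})}r_\ell^\tau\,\bar u_i^\tau,\qquad 
\theta_i^{t+1}=\theta_i^t-\gamma\frac{g_i^t}{\|g_i^t\|}. \tag{2}
$$

**Output:** $\theta^{t^\ast}$.

---

Every scalar in (2) has arrived by the time it is used. Parameters and perturbations are never transmitted.

To see the purpose of the layers, consider one that contains $k$ agents of total weight $a$. It tolerates the radius $\epsilon/(La)$, so about $Vk(La)^2/\epsilon^4$ probes estimate its gradient. This estimate remains valid over a distance $\epsilon/(La)$, on a path of total length $\Delta/\epsilon$. The cost of the layer is therefore proportional to $ka^3$.

Refreshing weak terms less often is familiar from multiple time stepping [15] and gradient sliding [16]. A related gain for a slowly varying zeroth-order residual appears in [9]. Here the larger radius contributes the further factor $a^2$. The allocation across layers follows multilevel Monte Carlo [17], and the analysis of normalized steps follows [18].

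## VI. Convergence Study

### A. Further definitions

The first index measures how much influence can be concealed in a weak signal. Let
$$
A_i(s):=\max\Big\{\sum_\ell b_\ell\ :\ 0\le b_\ell\le w_{i\ell},\ \sum_\ell b_\ell^2\le s^2\Big\},\qquad A(s):=\frac1m\sum_iA_i(s).
$$
Each $A_i$ is a modulus of continuity of the kind used in estimating linear functionals [19]. The second index measures how much influence is reported late. Let
$$
Q(d):=\frac1m\sum_{(i,\ell):\,d_{\ell i}\ge d}w_{i\ell}.
$$
For $0<\kappa\le1$, the *noise index* and the *delay index* are
$$
\Lambda(\kappa):=\max_{s:\,A(s)\ge\kappa}\frac{A(s)^5}{s^2},\qquad \mathcal D(\kappa):=\max_{d>0:\,Q(d)\ge\kappa}d\,Q(d),
$$
where an empty maximum is zero. Since $A(1)\ge1$, we have $\Lambda\ge1$. An isolated agent has $\Lambda=1$ and $\mathcal D=0$.

We call $\beta\ge1$ a *padding constant* if, for every $d>0$, there is a random partition of the agents with two properties. Its clusters have diameter less than $d$. Each agent, with probability at least $1/2$, has every agent within delay $d/\beta$ in its own cluster. One can always take $\beta=O(\log 2m)$ [20], and $\beta=O(1)$ for metrics of bounded doubling dimension, such as planar grids [21].

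Finally, put $\epsilon_0:=\min\{G/4,\ L\Delta/G\}$. Our lower bounds of order $N$ require the dimension condition
$$
p\ \ge\ C\,\frac{L\Delta}{\epsilon^2}\,\log\Big(\frac{L\Delta}{\epsilon^2}+N\Big). \tag{3}
$$
Conditions of this type also appear in [5], [6], [8]. The upper bounds hold for every $p\ge1$.

### B. Main results

The first theorem applies to an arbitrary layering.

**Theorem 1** (convergence of layered learning). *Let Assumption 1 hold and let $0<\epsilon\le\epsilon_0$. Take a layering with $a_\infty\le\epsilon/G$, and put $\Gamma:=\big(\sum_j(a_j^3\nu_j^2)^{1/6}\big)^6$. With the pruning and the parameters specified in Appendix B, Algorithm 1 achieves $\mathbb E\,\mathcal G(\theta^{t^\ast})\le48\epsilon$ within*
$$
C\,\frac{L\Delta}{\epsilon^2}\Big(\frac{VL^2}{\epsilon^4}\,\Gamma+\bar d\Big)
$$
*rounds.*

*Proof.* See Appendix B. ∎

Choosing the layers from the function $A$ gives a bound for every network.

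**Theorem 2** (upper bound on every network). *For $0<\epsilon\le\epsilon_0$,*
$$
\mathcal T(\epsilon)\le C\log^6\!\Big(\frac G\epsilon\Big)\,\frac{L\Delta}{\epsilon^2}\Big(\frac{VL^2}{\epsilon^4}\,\Lambda\big(\tfrac{c\epsilon}G\big)+\mathcal D\big(\tfrac{c\epsilon}G\big)\Big),
$$
*and Algorithm 1 attains this bound.*

*Proof.* See Appendix B. ∎

The same two indices limit every algorithm.

**Theorem 3** (lower bound on every network). *Let $0<\epsilon\le c\epsilon_0$, let $\beta$ be a padding constant, and put*
$$
N:=\frac{L\Delta}{\epsilon^2}\Big(\frac{p^2\sigma^2L^2}{\epsilon^4}\,\Lambda\big(\tfrac{C\epsilon}G\big)+\frac1\beta\,\mathcal D\big(\tfrac{C\epsilon}G\big)\Big).
$$
*If (3) holds, then $\mathcal T(\epsilon)\ge cN$. This remains true when the noise is restricted to be i.i.d. Gaussian.*

*Proof.* See Appendix B. ∎

If the noise is not negligible, in the sense that
$$
p\,\sigma^2L^2\ge G^4, \tag{4}
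$$
then $V\le128p^2\sigma^2$. Theorems 2 and 3 then differ only in constants, including those inside the indices, in the factor $\log^6(G/\epsilon)$, and in the factor $\beta$ on the delay term. The first term of Theorem 3 also applies to a centralized learner that sees all measurements immediately. In this regime, scalar messages and private perturbations are therefore nearly as effective as unrestricted cooperation.

The hard instances give each agent a chain of obstacles. The directions that overcome them can be learned only from a small bounded term, which is spread over the costs of the agents that it influences. The construction uses the hidden chains of [5], [6], a split into chain and workspace variables as in [8], and a Gaussian posterior and shadow experiment as in [7]. The network argument needs an additional property: the function must remain hard when everything except the small term is observed exactly and without delay.

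## VII. Implementation of the Proposed Approach in the RA Problem

### A. Setup

Place $m\ge16$ agents on a $\sqrt m\times\sqrt m$ grid, and let $|i-\ell|$ denote the $\ell_\infty$ distance. For a path-loss exponent $\alpha\ge0$ and an integer delay per hop $D\ge0$, set
$$
w_{i\ell}=\frac{|i-\ell|^{-\alpha}}{Z}\ \ (i\ne\ell),\qquad Z=\sum_{k=1}^{\sqrt m-1}8k^{1-\alpha},\qquad d_{\ell i}=D\,|i-\ell|. \tag{5}
$$
For $\alpha>2$, let $R_\epsilon:=\min\{\sqrt m,\ (G/\epsilon)^{1/(\alpha-2)}\}$.

**Corollary 1** (path-loss thresholds). *Consider (5) with $\alpha\notin\{2,8/3,3\}$, and let all constants depend on $\alpha$. Put*
$$
N:=\frac{L\Delta}{\epsilon^2}\Big(\frac{p^2\sigma^2L^2}{\epsilon^4}\,\Lambda_\alpha+D\,\mathcal D_\alpha\Big),
$$
*with the following factors.*

| Exponent | $\Lambda_\alpha$ | $\mathcal D_\alpha$ |
|---|---|---|
| $\alpha>3$ | $1$ | $1$ |
| $8/3<\alpha<3$ | $1$ | $R_\epsilon^{\,3-\alpha}$ |
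| $2<\alpha<8/3$ | $R_\epsilon^{\,8-3\alpha}$ | $R_\epsilon^{\,3-\alpha}$ |
| $0\le\alpha<2$ | $m$ | $\sqrt m$ |

*Let $\epsilon\le c\epsilon_0$. Then $\mathcal T(\epsilon)\le CN$ if (4) holds, and $\mathcal T(\epsilon)\ge cN$ if (3) holds.*

*Proof.* See Appendix B. ∎

For $\alpha>2$ and $\sqrt m\ge(G/\epsilon)^{1/(\alpha-2)}$, the noise term thus scales as
$$
p^2\,\epsilon^{-\max\{6,\ 3+2/(\alpha-2)\}}.
$$
Plain truncation places all retained neighbors in one layer. Theorem 1 then gives the exponent $6+2/(\alpha-2)$, which is larger for every $\alpha>2$. For example, at $\alpha=3$ truncation gives $\epsilon^{-8}$, whereas layering gives the optimal $\epsilon^{-6}$.

### B. Algorithm

A transmitter can differentiate its own policy, and this removes the dependence on $p$. Consider (5) with $\alpha>2$ and the following model.

**Assumption 2** (power control).

1. The power gain from transmitter $i$ to receiver $\ell$ is $w_{i\ell}X_{i\ell}$. The fading variables $X_{i\ell}\ge0$ are independent, have uniformly bounded second moments, and are redrawn i.i.d. in every round.
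2. Transmitter $i$ uses the power $P_i=\operatorname{sigmoid}(\pi_i(\theta_i,\mathcal H_i))$. The input $\mathcal H_i$ depends only on the current variables $X_{k\ell}$ with $k$ within a fixed distance of $i$. The gradient and Hessian of $\pi_i$ in $\theta_i$ are uniformly bounded in norm.
3. Agent $\ell$ measures $U_\ell\big(X_{\ell\ell}P_\ell,\ \sum_{i\ne\ell}w_{i\ell}X_{i\ell}P_i\big)$, and $f_\ell$ is its expectation. The unknown functions $U_\ell$ have uniformly bounded first and second derivatives on $[0,\infty)^2$.

This includes Rayleigh fading and the negative rate $U_\ell(x,y)=-\log(1+x/(1+y))$.

Following the action-space exploration of [22], we replace both probes by the following one. Every agent draws independent uniform signs $u_i,u_i'$ and adds $\mu u_i$ and $\mu u_i'$ to the output of $\pi_i$ in the two rounds. It takes its difference as $r_i$ and stores $\bar u_i=u_i\nabla\pi_i(\theta_i,\mathcal H_i)/\mu$, using the input of the first round.

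**Corollary 2** (independence of network and policy size). *Under Assumption 2, with $\alpha>2$ and sufficiently small $\epsilon$, the modified Algorithm 1 achieves $\mathbb E\,\mathcal G\le\epsilon$ in*
$$
O\big(\epsilon^{-\max\{6,\ 3+2/(\alpha-2)\}}\big)
$$
*rounds, with an additional factor $\log^6(1/\epsilon)$ if $\alpha=8/3$. The constants depend on $\alpha$, $D$ and the bounds in Assumption 2, but not on $m$ or $p$.*

*Proof.* See Appendix B. ∎

## VIII. Conclusion

We have related the time needed for cooperative zeroth-order learning to two indices of the network. In the noisy, high-dimensional regime, they determine the optimal time up to logarithmic factors and a constant rescaling of the accuracy, and scalar messages suffice to attain it. In the plane, long-range interference does not increase the order of the measurement time when the path-loss exponent exceeds $8/3$, and in the worst case it does increase it below that value.

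Matching lower bounds remain open for small $p$, for negligible noise, and for the structured class of Assumption 2.

## Appendix A: Preliminaries

We use the Efron–Stein inequality and two further standard facts [23], [24].

**(F1)** Let $u_1,\dots,u_m$ be independent uniform unit vectors in $\mathbb R^p$. If $\|\nabla_k\Xi\|\le\lambda_k$ on the product of the unit balls, then $\operatorname{Var}\Xi(u)\le\frac2p\sum_k\lambda_k^2$. This is the tensorized Poincaré inequality.

**(F2)** If $e$ is a uniform unit vector in $\mathbb R^n$, then $\Pr(|\langle e,z\rangle|>t)\le2\exp(-nt^2/(2\|z\|^2))$.

**Proof of Proposition 1.** Condition on the coins and on the perturbations of all agents other than $i$, and suppose that $i$ perturbs. The noise and the second measurement contribute zero to $\mathbb E[r_\ell\bar u_i]$. By the divergence theorem, the mean of $(p/\mu)u_i$ times the first cost value is the average of $\nabla_if_\ell$ as the $i$th block ranges over the ball of radius $\mu$ around $\theta_i$. All these points are within $\mu$ of $\theta$ in $\|\cdot\|_\infty$. In a cross probe, the required coin pattern has probability $1/4$, which cancels the factor $4$. Assumption 1.1 now gives claim 1.

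For claim 2, fix the coins. Let $\Xi(u)$ be the sum of the first-round costs of the agents in $S$ that do not perturb. Then
$$
\mathbb E\Big(\sum_{\ell\in S}r_\ell\Big)^2\le2\operatorname{Var}\Xi+2\sigma^2|S|.
$$
Fact (F1) applies with $\lambda_k=\mu G\sum_{\ell\in S\setminus\{k\}}w_{k\ell}$. The normalization of $W$ gives $\sum_k\lambda_k^2\le\mu^2G^2|S|$. Multiply by $\|\bar u_i\|^2\le16p^2/\mu^2$ and use $\mu\le G/L$.

For claim 3, use $\lambda_k=\mu Gw_{ki}$ for $k\ne i$ and $\lambda_i=\mu(\mathcal G_i(\theta)+2G)$. The latter is valid because $\|\nabla_if_i(\theta)\|\le\mathcal G_i(\theta)+G$ and $L\mu\le G$. The same computation gives
$$
\mathbb E\|r_i\bar u_i\|^2\le8p\,\mathcal G_i(\theta)^2+36pG^2+2p^2\sigma^2/\mu^2 .
$$
The claim follows since $V/\mu^2\ge64pG^2+64p^2\sigma^2/\mu^2$. ∎

**Lemma 1** (strongly influenced agents). *For every $i$ and $s>0$ there is a set $S_i(s)$ with $\sum_{\ell\notin S_i(s)}w_{i\ell}\le A_i(s)$ and $s\sqrt{|S_i(s)|}\le A_i(s)$.*

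*Proof.* Sort row $i$ as $w_{(1)}\ge\dots\ge w_{(m)}$, and put $t_k=\sum_{l\ge k}w_{(l)}$. The vector with entries $\min\{w_{(l)},t_k/k\}$ has sum at least $t_k$. Indeed, if $w_{(k)}\ge t_k/k$, its first $k$ entries suffice, and otherwise the entries with $l\ge k$ suffice.

Scale this vector down so that its sum is $x=\min\{t_k,s\sqrt k\}$. Its entries are then at most $x/k$, so its squared norm is at most $x^2/k\le s^2$. Hence
$$
A_i(s)\ge\min\{t_k,\ s\sqrt k\}.
$$
Let $k$ be the largest index with $t_k\ge s\sqrt k$, or $k=0$ if there is none. Let $S_i(s)$ consist of the $k$ largest entries. Applying the last inequality to $k$ and $k+1$, with $t_{m+1}=0$, proves both claims. ∎

### The hard function

Let $\psi(t)=0$ for $t\le\frac14$ and $\psi(t)=1$ for $t\ge\frac34$. In between, let $\psi(t)=8(t-\frac14)^2$ on $[\frac14,\frac12]$ and $\psi(t)=1-8(\frac34-t)^2$ on $[\frac12,\frac34]$. Then $\psi'$ is $16$-Lipschitz and
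$$
\psi'(t)^2=32\min\{\psi(t),1-\psi(t)\}. \tag{6}
$$
Put $\bar\psi(t)=\psi(\frac12+\frac t8)$. Its derivative is nonnegative, is at least $\frac14$ on $[-1,1]$, and vanishes for $t\ge2$.

Fix an integer $T\ge1$. Let $n=\lfloor p/2\rfloor$ and write $x=(y,z)\in\mathbb R^n\times\mathbb R^{p-n}$. Take vectors $v_1,\dots,v_T\in\mathbb R^n$ and orthonormal vectors $e_1,\dots,e_T\in\mathbb R^{p-n}$. Define
$$
\varrho=\sqrt{1+\|y\|^2},\qquad \hat y=y/\varrho,\qquad y_k=\langle v_k,\hat y\rangle,\qquad z_k=\langle e_k,z\rangle .
$$
With $\psi_0=1$, $\psi_k=\psi(z_k)$ and $t_-=\max\{-t,0\}$, put
$$
\chi_k=\psi_{k-1}\prod_{j=k}^T(1-\psi_j),\qquad 
\Phi=\sum_{k=1}^T\Big[\tfrac12(z_k+\tfrac12)_-^2-5\psi_k-\chi_k\,\psi(y_k)\,\bar\psi(z_k)\Big].
$$
The cutoff $\eta(z)=1-\psi(\|z\|/(32\sqrt T))$ equals $1$ for $\|z\|\le8\sqrt T$ and $0$ for $\|z\|\ge24\sqrt T$. Let $\Omega(z)$ be the radial function with $\Omega(0)=0$ and radial derivative $C_0\min\{(\|z\|-4\sqrt T)_+,\,4\sqrt T\}$. Finally, set
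$$
H=\varrho+\Omega+\eta\,\Phi,\qquad K=-\eta\sum_{k=1}^T\chi_ky_k,\qquad h=H+K .
$$
At stage $k$ of the chain, the term $K$ carries the information about $v_k$. The term $H$ reveals $e_k$ only when $\hat y$ is aligned with $v_k$.

**Lemma 2** (geometry). *There are universal constants $C_0,C_1\ge1$ and $\delta\in(0,1)$ such that, if $0.9\le\|v_k\|\le1.1$ for all $k$, then:*

1. *$\nabla H$ and $\nabla K$ are $C_1$-Lipschitz, $\|\nabla K\|\le C_1$, and $h(0)-\inf h\le C_1T$;*
2. *$\|\nabla h(x)\|\le\delta$ implies $\|z\|<8\sqrt T$ and $z_T>\frac12$.*

*Proof.* **Claim 1.** Let $\zeta_1,\dots,\zeta_T$ be functions of $x$ whose values, gradients and gradient Lipschitz constants are at most $C$. We first show that $F=\sum_k\chi_k\zeta_k$ has the same properties.

Regard $F$ as a function of $x$ and of separate variables $\psi_1,\dots,\psi_T$, in each of which it is affine. It is the expectation of $\zeta_{\iota+1}(x)$, where $\iota$ is the last success in independent trials with probabilities $\psi_j$. Here $\iota=0$ if all trials fail, and $\zeta_{T+1}=0$. A trial matters only if all later trials fail. Therefore, with
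$$
\omega_j=\prod_{l>j}(1-\psi_l),\qquad \omega_{jk}=\prod_{l>j,\ l\ne k}(1-\psi_l)\quad(j<k),
$$
we have $|\partial_{\psi_j}F|+\|\partial_{\psi_j}\nabla_xF\|\le C\omega_j$ and $|\partial_{\psi_j}\partial_{\psi_k}F|\le C\omega_{jk}$.

The number $\psi_j\omega_j$ is the probability that the last success is $j$. Likewise, $\psi_j\psi_k\omega_{jk}$ is the probability that the last two successes are $j$ and $k$. Thus (6) gives
$$
\sum_j\psi'(z_j)^2\omega_j^2\le32,\qquad \sum_{j<k}\psi'(z_j)^2\psi'(z_k)^2\omega_{jk}^2\le32^2 .
$$
Now substitute $\psi_j=\psi(z_j)$. Since the $e_j$ are orthonormal, the first sum bounds the gradient. The gradient is locally Lipschitz, and almost everywhere the Hessian has four parts:

- the term $\sum_k\chi_k\nabla^2\zeta_k$, which is bounded because $\sum_k\chi_k\le1$;
- the mixed terms in $x$ and $\psi_j$, which are bounded in Frobenius norm by the first sum;
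- the mixed terms in $\psi_j$ and $\psi_k$, which are bounded in Frobenius norm by the second sum;
- the diagonal term $\sum_j\psi''(z_j)\,\partial_{\psi_j}F\,e_je_j^\top$, whose coefficients are bounded.

This proves the assertion about $F$.

The map $y\mapsto\hat y$ has bounded first and second derivatives. The assertion therefore applies to $\zeta_k=y_k$ and to $\zeta_k=\psi(y_k)\bar\psi(z_k)$. On $\|z\|\le24\sqrt T$, it follows that $|\Phi|\le CT$, $\|\nabla\Phi\|\le C\sqrt T$ and $\|\nabla^2\Phi\|\le C$. Also $\|\nabla\eta\|\le C/\sqrt T$ and $\|\nabla^2\eta\|\le C/T$.

The product rule gives the bounds on $K$ and bounds the Hessian of $\eta\Phi$. It also gives $\|\nabla(\eta\Phi+K)\|\le C_0\sqrt T$ for a universal $C_0\ge1$, which is the constant used in $\Omega$. The gradients $\nabla\Omega$ and $\nabla\varrho$ are $C_0$-Lipschitz and $1$-Lipschitz, respectively. Lastly, $h(0)=1$ and $h\ge1-5T-2.1$.

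**Claim 2.** Let $\|\nabla h(x)\|\le\delta$. If $\|z\|\ge8\sqrt T$, then $\|\nabla_zh\|\ge3C_0\sqrt T>\delta$. So $\|z\|<8\sqrt T$, and $\eta=1$ near $z$.

Take $F$ with $\zeta_k=y_k+\psi(y_k)\bar\psi(z_k)\in[-1.1,2.1]$, so that $|\partial_{\psi_k}F|\le3.2$. Then $\nabla_zh=\nabla\Omega-\sum_kE_ke_k$, where
$$
E_k=(z_k+\tfrac12)_-+(5+\partial_{\psi_k}F)\,\psi'(z_k)+\chi_k\,\psi(y_k)\,\bar\psi'(z_k). \tag{7}
$$
All three terms are nonnegative, and they vanish when $z_k\ge2$. Hence $-\sum_kE_k(z_k-2)\ge0$. Taking the inner product of $\nabla_zh$ with $z-2\sum_ke_k$ gives
$$
\delta\,(\|z\|+2\sqrt T)\ \ge\ \|\nabla\Omega\|\,(\|z\|-2\sqrt T).
$$
Since $\nabla\Omega=0$ unless $\|z\|>4\sqrt T$, we get $\|\nabla\Omega\|\le3\delta$, and so $\sum_kE_k^2\le16\delta^2$. By (6) and (7),
$$
\sum_{j=1}^T\min\{\psi_j,1-\psi_j\}\le\delta^2/2.
$$

Suppose that $z_T\le\frac12$. Let $k$ be the least index such that $z_j\le\frac12$ for all $j\ge k$. Then $\chi_k\ge1-\delta^2/2$. For small $\delta$, (7) gives $z_k\in[-1,\frac12]$ and then $\psi(y_k)\le32\delta$. Consequently
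$$
y_k\le\tfrac14+2\sqrt\delta,\qquad \psi'(y_k)\le32\sqrt\delta. \tag{8}
$$
The gradient in $y$ is
$$
\nabla_yh=\hat y-\sum_j\chi_j\big(1+\psi'(y_j)\bar\psi(z_j)\big)\frac{v_j-y_j\hat y}{\varrho}.
$$
It follows that $\hat y=(v_k-y_k\hat y)/\varrho+O(\sqrt\delta)$.

If $\varrho>2$, the left side has norm above $\sqrt3/2$ and the right side has norm at most $0.55+O(\sqrt\delta)$. So $\varrho\le2$. The inner product with $v_k$ gives
$$
y_k=(\|v_k\|^2-y_k^2)/\varrho+O(\sqrt\delta).
$$
As $|y_k|\le\|v_k\|$, this shows $y_k\ge-O(\sqrt\delta)$. Together with (8), we get $y_k^2\le\frac1{16}+O(\sqrt\delta)$. Substituting back yields $y_k\ge0.37-O(\sqrt\delta)$, which contradicts (8) for small $\delta$. ∎

From now on, $(e_k)$ is a uniformly random orthonormal frame. The $v_k$ are independent $\mathcal N(0,I/n)$ vectors, independent of the frame and conditioned on $0.9\le\|v_k\|\le1.1$.

**Lemma 3** (hardness when $H$ is observed exactly). *Let $\varsigma\ge0$, let $d\ge0$ be an integer, and put*
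$$
N_1=\lfloor n^2\varsigma^2/1024\rfloor,\qquad N_0=1+d+N_1,\qquad \bar N=\lfloor TN_0/2\rfloor .
$$
*A player chooses points $x^1,x^2,\dots$. The point $x^t$ is a function of an independent seed, of $H(x^\tau)$ for $\tau<t$, and of $K(x^\tau)+\varsigma\xi^\tau$ for $\tau<t-d$, where the $\xi^\tau$ are independent standard Gaussians. If $p\ge CT\log(2TN_0)$, then $\|\nabla h(x^{\bar N+1})\|>\delta$ with probability at least $\frac12$.*

*Proof.* Call it a *success* if $x^{\bar N+1}$ has $\|z\|<8\sqrt T$ and $z_T>\frac12$. The conditioning event for the $v_k$ has probability at least $1-2Te^{-cn}\ge0.99$. By Lemma 2, it therefore suffices to show that success has probability at most $0.21$ for *unconditioned* Gaussian $v_k$.

*A shadow game.* Run the player with the same seed and noise against the following oracle, which starts in stage $1$. In stage $k\le T$, it answers with the formulas for $H$ and $K$ in which $\psi_j$ and $(z_j+\frac12)_-$ are replaced by zero for all $j\ge k$. It moves to stage $k+1$ after answering a query with $y_k>\frac14$. In stage $T+1$, it answers truthfully.

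Apart from $(v_j,e_j)_{j<k}$, an answer in stage $k$ involves the hidden vectors only through the two terms
$$
-\eta\,\psi_{k-1}\,y_k\ \ \text{in }K,\qquad -\eta\,\psi_{k-1}\,\psi(y_k)\,\bar\psi(z_k)\ \ \text{in }H. \tag{9}
$$
The second term vanishes except at the query that ends the stage.

*The two games agree with high probability.* Call a shadow query *lucky* if $\|z\|<24\sqrt T$ and $|z_j|>\frac14$ for some $j$ at least as large as the current stage. At every other query, the shadow answer equals the true one.

Fix $t$ and $j$. The event that the stage in round $t$ is at most $j$, and the point $x^t$ on this event, are determined by the seed, the noise, the $v_k$ and $e_1,\dots,e_{j-1}$. Given these, $e_j$ is a uniform unit vector in a subspace of dimension at least $n-T$. By (F2), a lucky query occurs among the first $\bar N+1$ with probability at most
$$
2T(\bar N+1)\exp\Big(-\frac{n-T}{2\cdot96^2\,T}\Big)\le0.01 .
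$$
If none occurs, the two games have the same queries. Success then requires all $T$ shadow stages to end within $\bar N$ rounds.

*Each stage is long.* Suppose that stage $k$ begins. Condition on the seed, the frame, $v_1,\dots,v_{k-1}$ and the noise of the earlier rounds. Then $v_k$ is still $\mathcal N(0,I/n)$, and the later noise is fresh.

Consider the process that stays in stage $k$ forever and omits the second term in (9). Its queries agree with those of the shadow game up to and including the query that ends the stage. In this process, the only information about $v_k$ consists of measurements $\langle\phi,v_k\rangle+\varsigma\xi$, where $\phi=-\eta\psi_{k-1}\hat y$ is determined by earlier measurements and $\|\phi\|\le1$. Each of the first $N_0$ queries of the stage uses at most $N_1$ of these measurements.

After $l$ measurements, the posterior of $v_k$ is $\mathcal N(\bar v_l,\Sigma_l)$ with $\Sigma_l\preceq I/n$. The means form a martingale with $\bar v_0=0$. If $N_1\ge1$, its increments have conditional second moment
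$$
\frac{\|\Sigma_l\phi\|^2}{\varsigma^2+\phi^\top\Sigma_l\phi}\le\frac1{n^2\varsigma^2}.
$$
Doob's inequality gives $\Pr(\max_{l\le N_1}\|\bar v_l\|>\frac18)\le\frac1{16}$, which also holds trivially if $N_1=0$. For a query based on $l$ measurements, $\Pr(\langle\hat y,v_k-\bar v_l\rangle>\frac18)\le e^{-n/128}$. So the stage ends within $N_0$ queries with probability at most
$$
\tfrac1{16}+N_0e^{-n/128}\le\tfrac1{10}.
$$

If all stages end within $\bar N\le TN_0/2$ rounds, at least $T/2$ of them last at most $N_0$ rounds. By Markov's inequality, this has probability at most $0.2$. Adding the probability of a lucky query gives $0.21$. ∎

## Appendix B: Convergence Study

### Proof of Theorem 1

The proof uses only Assumptions 1.1–1.3, the three conclusions of Proposition 1, and $V\ge G^4/L^2$.

*Pruning.* Put $\rho_j=(a_j^3\nu_j^2/\Gamma)^{1/6}$, so that $\sum_j\rho_j=1$. Remove all pairs with $d_{\ell i}>G\bar d/\epsilon$. Also remove all layers with $a_j=0$ or $Ga_j<\rho_j\epsilon$. Each operation increases $a_\infty$ by at most $\epsilon/G$, the first by Markov's inequality. No pair $(i,i)$ is removed. We keep the original values of $a_j$, $\nu_j$ and $\bar d$, which remain upper bounds.

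*Parameters.* For each remaining layer, let $q_j$ be the power of two in $[1/\rho_j,2/\rho_j)$. Since $\sum_j1/q_j\le1$, Kraft's inequality provides a prefix code with lengths $\log_2q_j$. Reading its words as low-order bits gives disjoint residue classes $\mathcal I_j$. Set
$$
\mu_j=\frac{\rho_j\epsilon}{La_j},\qquad B_j=\Big\lceil\frac{V\nu_j^2}{(\mu_j\rho_j\epsilon)^2}\Big\rceil,\qquad \frac1\gamma=\frac{4VL^3\Gamma}{\epsilon^5}+\frac{L\bar d}{\epsilon},
$$
and take $t_0=\lceil2G/(L\gamma)\rceil$ and $\bar t=\lceil\Delta/(\gamma\epsilon)\rceil$.

We have $\mu_j\le G/L$ and $\rho_j\epsilon\le Ga_j\le G\nu_j$. The number rounded in $B_j$ is therefore at least $1$, which gives $q_jB_j/\mu_j\le4VL^3\Gamma/\epsilon^5$. Using also $\Gamma\ge1$, we obtain
$$
\gamma q_jB_j\le\mu_j,\qquad L\gamma\bar d\le\epsilon,\qquad L\gamma\le\epsilon. \tag{10}
$$
Each $q_jB_j$ and each remaining delay is at most $G/(L\gamma)$, so all windows in (2) are complete for $t\ge t_0$. Since $G/L\le\Delta/\epsilon$, the number of rounds is at most $C\Delta/(\gamma\epsilon)$, which is the stated bound.

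*Estimation error.* Fix $t\ge t_0$. We bound the three contributions to $\frac1m\sum_i\mathbb E\|g_i^t-m\nabla_if(\theta^t)\|$.

First, the ignored pairs contribute at most $3\epsilon$ by Assumption 1.2.

Second, replace each $r_\ell^\tau\bar u_i^\tau$ in (2) by its conditional mean given the iterations before $\tau$. For $\tau\in\mathcal I_j(t-d_{\ell i})$, we have $\|\theta^\tau-\theta^t\|_\infty\le\gamma(q_jB_j+d_{\ell i})$. By Proposition 1 and (10), this mean differs from $\nabla_if_\ell(\theta^t)$ by at most $Lw_{i\ell}(2\mu_j+\gamma d_{\ell i})$. The total contribution is at most
$$
2L\sum_ja_j\mu_j+L\gamma\bar d\le3\epsilon .
$$

Third, let $M_{ij}$ be the remaining fluctuation of layer $j$. Group its terms by $\tau$, using the deterministic sets
$$
S(\tau)=\{\ell\in S_{ij}:\tau\in\mathcal I_j(t-d_{\ell i})\}.
$$
The groups are martingale differences, and $\sum_\tau|S(\tau)|=B_j|S_{ij}|$. For $j\ge1$, Proposition 1 gives
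$$
\mathbb E\|M_{ij}\|^2\le\frac{V|S_{ij}|}{\mu_j^2B_j},\qquad\text{so}\qquad \frac1m\sum_i\mathbb E\|M_{ij}\|\le\rho_j\epsilon .
$$
For $j=0$, put $t'=t-q_0B_0$. The function $\mathcal G_i$ is $2L$-Lipschitz in $\|\cdot\|_\infty$, so by (10) it varies by at most $2G$ over the iterations $t',\dots,t$. Conditioning on the iterations before $t'$ and using claim 3 of Proposition 1, we get
$$
\mathbb E\|M_{i0}\|\le\rho_0\epsilon\,\mathbb E\big[3+\mathcal G_i(\theta^{t'})/G\big]\le\rho_0\epsilon\,\mathbb E\big[5+\mathcal G_i(\theta^t)/G\big].
$$
Adding the three contributions and using $\epsilon\le G/4$ yields
$$
\frac1m\sum_i\mathbb E\|g_i^t-m\nabla_if(\theta^t)\|\le11\epsilon+\tfrac14\,\mathbb E\,\mathcal G(\theta^t). \tag{11}
$$

*Descent.* Each $\nabla_if$ is $(2L/m)$-Lipschitz in $\|\cdot\|_\infty$. Moreover, $\langle x,g/\|g\|\rangle\ge\|x\|-2\|g-x\|$ for all vectors $x$ and $g$. Integrating along the step gives
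$$
f(\theta^{t+1})\le f(\theta^t)-\gamma\,\mathcal G(\theta^t)+\frac{2\gamma}m\sum_i\|g_i^t-m\nabla_if(\theta^t)\|+L\gamma^2 .
$$
Take expectations, apply (10) and (11), and sum over the $\bar t$ updates, starting from $\theta^{t_0}=0$. This gives
$$
\tfrac12\,\mathbb E\,\mathcal G(\theta^{t^\ast})\le\frac{\Delta}{\gamma\bar t}+22\epsilon+\epsilon\le24\epsilon. \qquad∎
$$

### Proof of Theorem 2

Put $\kappa=\epsilon/(144G)$, and choose $J$ with $\kappa\le2^{-J}<2\kappa$. The function $A$ is continuous, with $A(0)=0$ and $A(1)\ge1$. We can therefore choose $s_j$ with $A(s_j)=2^{-j}$ for $1\le j\le J$. Using Lemma 1, set
$$
S_{ij}=S_i(s_j)\setminus\bigcup_{l<j}S_{il}.
$$
Then $a_1\le1$, and $a_j\le A(s_{j-1})$ for $j\ge2$. In both cases $a_j\le2A(s_j)$. Also $\nu_j\le A(s_j)/s_j$ and $a_\infty\le2\kappa$. Hence $a_j^3\nu_j^2\le8\Lambda(\kappa)$. This holds for $j=0$ too, so $\Gamma\le8(J+1)^6\Lambda(\kappa)$.

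Let $d^\ast$ be the largest $d>0$ with $Q(d)\ge\kappa$, or zero if there is none. Remove the pairs with $d_{\ell i}>d^\ast$, which leaves $a_\infty\le3\kappa$. Write $\mathcal D=\mathcal D(\kappa)$. Since $d^\ast\le\mathcal D/\kappa$,
$$
\bar d\le\int_0^{d^\ast}Q(x)\,dx\le\int_0^{\mathcal D/\kappa}\min\{1,\mathcal D/x\}\,dx=\mathcal D\,(1+\ln(1/\kappa)).
$$
Theorem 1 with accuracy $\epsilon/48$ completes the proof. ∎

### Proof of Theorem 3

We prove a statement that is also used for Corollary 1.

**Proposition 2.** *Let $\epsilon\le c\epsilon_0$ and $a\ge C\epsilon/G$. Define $N$ in either of the following ways:*

1. *$N=p^2\sigma^2L^3\Delta\,a^5/(s^2\epsilon^6)$, where $A(s)\ge a$;*
2. *$N=L\Delta\,a\,d/(\beta\epsilon^2)$, where $d>0$ and $Q(d)\ge8a$.*

*If (3) holds, then $\mathcal T(\epsilon)\ge cN$.*

Theorem 3 follows by taking the maximizers in the definitions of $\Lambda$ and $\mathcal D$ and using the larger of the two bounds.

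*Proof. The instance.* In each case, we will choose a matrix $0\le b_{i\ell}\le w_{i\ell}$ whose row sums $\bar b_i$ have mean $a$. Put
$$
L'=\frac L{3C_1},\qquad \lambda=\frac{4\epsilon}{\delta L'a},\qquad T=\Big\lfloor\frac{\Delta}{C_1L'\lambda^2a}\Big\rfloor .
$$
The hypotheses give $C_1L'\lambda\le G$ and $T\ge1$. In particular, $T$ is of order $L\Delta a/\epsilon^2$.

Take independent copies $(H_i,K_i)$ of the random hard function, and define
$$
f_\ell(\theta)=L'\lambda^2\Big[\bar b_\ell\,H_\ell(\theta_\ell/\lambda)+\sum_ib_{i\ell}\,K_i(\theta_i/\lambda)\Big]. \tag{12}
$$
Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Summing (12) gives
$$
f(\theta)=\frac{L'\lambda^2}m\sum_i\bar b_i\,h_i(\theta_i/\lambda).
$$
Since $\bar b_i+b_{ii}\le3$, Lemma 2 gives Assumption 1.1. Assumption 1.2 follows from $C_1L'\lambda\le G$, and Assumption 1.3 from the choice of $T$.

We show below that, for each $i$ with $\bar b_i>0$, the points $\theta_i/\lambda$ played by any algorithm can be generated by a player of Lemma 3 for $(H_i,K_i)$, with the same $N_0$ for all $i$. After $\lfloor TN_0/2\rfloor$ rounds, we then have
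$$
\mathbb E\,\mathcal G(\text{output})\ge\frac{L'\lambda}m\sum_i\bar b_i\,\frac\delta2=2\epsilon .
$$
Some fixed instance therefore defeats the algorithm. An algorithm that stops earlier can repeat its output, so $\mathcal T(\epsilon)\ge TN_0/2$. In both cases below, $cN\le TN_0\le C(L\Delta/\epsilon^2+N)$. Hence (3) implies the dimension requirement of Lemma 3, and the proposition follows.

*Case 1.* Take the maximizers defining $A_i(s)$ as rows, and scale them down so that the mean row sum is $a$. Each row $b_i$ then has norm at most $s$.

Fix $i$, and include all other copies in the player's seed. Put $\varsigma=\sigma/(L'\lambda^2s)$. Copy $i$ affects the vector of measurements through the value of $H_i$, which the player knows, and through the vector $L'\lambda^2K_ib_i$. From $K_i+\varsigma\xi$, the player obtains this vector with Gaussian noise of covariance $\sigma^2b_ib_i^\top/s^2\preceq\sigma^2I$. Adding independent Gaussian noise with the complementary covariance reproduces the law of all $m$ measurements.

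The player can thus simulate the entire algorithm. Lemma 3 applies with lag zero, and
$$
N_0\ge cp^2\varsigma^2\ge c\,\frac{p^2\sigma^2L^2a^4}{s^2\epsilon^4}.
$$

*Case 2.* Actions reach other agents' costs instantly, so the instance must prevent the agents from using them to bypass slow links. Take a padded partition at scale $d$, and color each cluster red or blue by an independent fair coin. Let $\mathcal X$ consist of the agents in red clusters whose ball of radius $d/\beta$ lies in their own cluster. Let $\mathcal Y$ be the union of the blue clusters. Every delay between $\mathcal X$ and $\mathcal Y$ exceeds $d/\beta$.

A pair with $d_{\ell i}\ge d$ lies in two different clusters, so it belongs to $\mathcal X\times\mathcal Y$ with probability at least $\frac18$. For some outcome, the pairs in $\mathcal X\times\mathcal Y$ therefore have total weight at least $mQ(d)/8\ge ma$. Restrict $W$ to $\mathcal X\times\mathcal Y$, and scale it down to obtain $b$.

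In (12), all costs now depend only on the actions of $\mathcal X$. The functions $H_i$ appear only in the costs of $\mathcal X$, and the functions $K_i$ only in those of $\mathcal Y$. Fix $i\in\mathcal X$, and include the noise and the other copies in the seed. By induction on $t$, the actions of all agents of $\mathcal X$ in round $t$ are determined by the seed, the values of $H_i$ before round $t$, and the values of $K_i$ before round $t-\lceil d/\beta\rceil$. Lemma 3 applies with $\varsigma=0$ and $N_0=1+\lceil d/\beta\rceil$. ∎

### Proof of Corollary 1

The normalization satisfies $Z\asymp1$ for $\alpha>2$ and $Z\asymp m^{1-\alpha/2}$ for $\alpha<2$.

*Upper bound.* For $j\ge1$, let $S_{ij}=\{\ell:2^{j-1}\le|i-\ell|<2^j\}$. If $\alpha>2$, the ignored weight is at most $C2^{J(2-\alpha)}$, and it is zero once $2^J\ge\sqrt m$. A choice with $2^J\le CR_\epsilon$ therefore gives $a_\infty\le\epsilon/(48G)$. If $\alpha<2$, keep all pairs. In both cases,
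$$
a_j\le C\,\frac{2^{j(2-\alpha)}}Z,\qquad \nu_j\le2^{j+1}.
$$
Consequently,
$$
a_j^3\nu_j^2\le C\,\frac{2^{j(8-3\alpha)}}{Z^3},\qquad \bar d\le CD\sum_{j=1}^J\frac{2^{j(3-\alpha)}}Z. \tag{13}
$$
Summing the geometric series gives $\Gamma\le C\Lambda_\alpha$ and $\bar d\le CD\,\mathcal D_\alpha$. Apply Theorem 1 with accuracy $\epsilon/48$, and use (4).

*Lower bound.* For an integer $1\le R\le\sqrt m/4$, every agent has between $R^2$ and $25R^2$ agents at a distance in $[R,2R]$. Restricting $W$ to these pairs shows that
$$
A(s)\ge c\,\frac{R^{2-\alpha}}Z\quad\text{for }s=C\,\frac{R^{1-\alpha}}Z,\qquad Q(DR)\ge c\,\frac{R^{2-\alpha}}Z .
$$
Apply Proposition 2 with $a=cR^{2-\alpha}/Z$ and $\beta=O(1)$. Provided that $a\ge C\epsilon/G$, it yields the noise factor $R^{8-3\alpha}/Z^3$ and the delay factor $R^{3-\alpha}/Z$.

For $\alpha>2$, both $R=1$ and $R=\lceil cR_\epsilon\rceil$ are admissible, and we use the better choice for each factor. For $\alpha<2$, take $R=\lfloor\sqrt m/4\rfloor$. These choices give the table. ∎

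### Proof of Corollary 2

Let $c_\ell(o,X)$ be the measured cost as a function of the policy outputs $o=(\pi_1,\dots,\pi_m)$ and the fading. The chain rule gives $|\partial_ic_\ell|\le Cw_{i\ell}X_{i\ell}$ and
$$
|\partial_ic_\ell(o,X)-\partial_ic_\ell(o',X)|\le Cw_{i\ell}X_{i\ell}\Big(1+\sum_kw_{k\ell}X_{k\ell}\Big)\|o-o'\|_\infty. \tag{14}
$$
We have $\nabla_if_\ell=\mathbb E[\partial_ic_\ell\,\nabla\pi_i]$. The moment bounds and the bounds on $\pi_i$ therefore give Assumptions 1.1 and 1.2 with constant $L$ and $G$. Since the powers lie in $[0,1]$, Assumption 1.3 holds with constant $\Delta$.

We next verify the conclusions of Proposition 1. The second measurement is independent of the centered vector $\bar u_i$. Given $X$ and the other signs, the mean of $u_i\,c_\ell(o+\mu u,X)/\mu$ is an average of $\partial_ic_\ell$ over points within $\mu$ of $o$. By (14), claim 1 holds after enlarging $L$ by a constant.

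The sum $\sum_{\ell\in S}r_\ell$ is the difference of two independent copies of $\Xi=\sum_{\ell\in S}c_\ell(o+\mu u,X)$. Resample the block $(u_k,(X_{k\ell})_\ell)$. This changes only the powers received from the $O(1)$ transmitters $i$ near $k$. The resulting change in $\Xi$ has $L^2$ norm at most
$$
C\sum_{i\text{ near }k}\ \sum_{\ell\in S}w_{i\ell}.
$$
The Efron–Stein inequality then gives
$$
\operatorname{Var}\Xi\le C\sum_i\Big(\sum_{\ell\in S}w_{i\ell}\Big)^2\le C|S|.
$$
Since $\|\bar u_i\|\le C/\mu$, claims 2 and 3 hold with a constant $V\ge G^4/L^2$.

Theorem 1 and (13) now apply. At $\alpha=8/3$, (13) gives $\Gamma\le C(J+1)^6$, which is the stated logarithmic factor. For every $\alpha>2$, the delay term is of lower order in $1/\epsilon$ than the noise term. ∎
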